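# MODEL SELECTION FOR CROWDED CHANGE-POINTS WITH ORDERED, NEARLY ORTHOGONAL PROFILES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Information criteria for the number $m$ of change-points are derived for segments long enough to be detected one at a time. We solve a multi-sequence selection problem in which the signal in a typical segment stays bounded. The change-points are uniformly distributed, the noise is white and Gaussian, and likelihoods are computed from a known, ordered list of predicted segment means. The predictions are nearly orthonormal after scaling, and nearly orthogonal to the prediction errors. Let $m\to\infty$ while the predicted energy per segment tends to $1/a$. We prove that the Bayes factors between successive models converge to independent inverse gamma variables whose shape jumps from $a$ to $a+1$ at the true model. This yields the best possible probability of selecting $m$, also for a class of models with unknown random carriers, and a rule that attains it. The error of this rule is of order $a$ when $a$ is large. In contrast, for any $\gamma<3/2$, with probability tending to one as $m\to\infty$ and then $a\to\infty$, no concave penalty on the maximized likelihood selects a model within $a^\gamma$ of the truth, even if the penalty is chosen with knowledge of $m$.

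*Key words and phrases:* Bayes factor, Burke's theorem, change-point detection, directed polymer, model selection.

## 1. Introduction

Suppose that $N$ noisy sequences are recorded along a common axis and that their means change at $m$ shared locations. In a DNA copy number study, for example, the sequences are biological samples and each segment has its own set of carriers. The first thing to be decided is the value of $m$. We write the data in continuous time as

$$dY(t)=\mu_{X(t)}\,dt+dW(t),\qquad X(t)=\#\{i:\tau_i\le t\},\qquad 0\le t\le T. \tag{1.1}$$

Here $W$ is standard Brownian motion in $\mathbb R^N$, the change-points are $\tau_1<\dots<\tau_m$, and $\mu_i\in\mathbb R^N$ is the *profile* of the $i$th segment.

Yao (1988) studied the criterion of Schwarz (1978) for a single sequence, and Zhang and Siegmund (2007) corrected it for the irregularity of the likelihood. Zhang and Siegmund (2012) allowed many sequences and growing $m$. The central step in their heuristic derivation is the approximation

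$$\log\int e^{\ell(\mathbf t)-\ell(\boldsymbol\tau)}\,d\mathbf t\approx m\kappa_2-\sum_{i=1}^m\log\Delta_i^2, \tag{1.2}$$

where $\ell$ is the log likelihood, $\Delta_i$ is the size of the $i$th jump, and $\kappa_2\approx2.27$. It treats the change-points separately, and so requires long segments. The authors observe that copy number data violate this requirement, and they leave the case of short segments to empirical study.

Other Bayesian criteria are given by Hannart and Naveau (2012), Du, Kao and Kou (2016), and Grønneberg, Hermansen and Hjort (2026). Their large-sample arguments also use growing segments. The optimality theory of Verzelen et al. (2023) and Pilliat, Carpentier and Verzelen (2023) permits short segments, but recovers only the changes whose energy exceeds a detection threshold.

Three questions therefore remain when the energy of a typical segment is bounded. What do the Bayes factors look like? How well can $m$ be determined? Can a penalized likelihood still take the place of the Bayes factor? We answer them when the profiles have known, ordered, nearly orthogonal predictions of nearly equal length, in the sense of Assumption II below. This occurs when $N\gg\log m$ and the prior carrier probabilities vary independently across samples and segments. With uniformly distributed change-points and predicted energy $1/a$ per segment, the answers are as follows.

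1. Successive Bayes factors are asymptotically independent, with inverse gamma laws whose shape increases by one at the true model (Theorem 1). Thus the number of change-points is itself a single change-point in a gamma sequence. The approximation (1.2) acquires an explicit digamma correction (Theorem 2).

2. The posterior mode is correct with an explicit limiting probability $p(a)$, and its error is of order $a$ for large $a$. No rule does better on average over neighboring values of $m$, whether the profiles are known or have small independent random errors (Theorem 3).

3. For large $a$, every concave penalty misses $m$ by at least $a^{3/2-o(1)}$ (Theorem 4). Recalibrating the constants in an information criterion cannot remove this loss.

The proofs identify the integrated likelihood with the partition function of the polymer of O'Connell and Yor (2001), in an environment that contains the true path. The connection between tracking and such "planted" polymers is due to Kim and Lamacraft (2024). They solve the problem on a tree. For a walk on the integers, they argue numerically and heuristically that the tracking error stays bounded and scales as the inverse square of the signal. Theorems 1 and 3 prove the distributional counterpart for a walk that steps only upward. For exactly orthonormal known profiles, the constant in Theorem 2 can also be obtained by differentiating the moment exponents of Janjigian (2015). The classical solvable example with frequent changes is the two-state filter of Wonham (1965).

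Section 2 gives the notation and assumptions. Section 3 treats the Bayes factors, Section 4 optimality and unknown carriers, and Section 5 penalized likelihood. A discussion follows, and the longer arguments are in the Appendix.

**Remarks.** (i) The order of the profiles is known and none is skipped, so $m$ is the index of the last profile reached. This is why a bounded error is possible although many segments cannot be detected. Section 4 shows that some prior information about the carriers is necessary for exact selection with positive probability.

(ii) The calculations of Zhang and Siegmund (2012) are also made in continuous time, so the constants can be compared directly.

## 2. Notation

Under $\mathrm P_m$, the change-points are the order statistics of $m$ uniform variables on $[0,T]$, independent of $W$. Under $\mathrm P_*$ the data are pure noise, $Y=W$.

We are given vectors $\nu_0,\dots,\nu_{\bar m}$ that predict $\mu_0,\dots,\mu_{\bar m}$, where $\bar m$ is the largest model considered. Any known common baseline has been subtracted. If the predictions have squared length about $E$, replacing $Y(t)$ by $E^{1/2}Y(t/E)$ makes that length one and replaces $T$ by $TE$. We use this unit of time. All quantities may depend on $m$, and we assume the following as $m\to\infty$.

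**I.** $m/T\to a\in(0,\infty)$, $\ \liminf\bar m/m\ge2$, and $\log\bar m=O(\log m)$.

**II.** $\displaystyle \varepsilon=\max_{i,k\le\bar m}\big\{|\langle\nu_i,\nu_k\rangle-1\{i=k\}|+|\langle\nu_i,\mu_k-\nu_k\rangle|\big\}\to0.$

There is no condition on the spacings. The smallest is in fact of order $1/m$.

A *path* $x$ is the counting function of a candidate vector $\mathbf t=(t_1<\dots<t_k)$, and its values are called *levels*. Put

$$\ell(x)=\int\langle\nu_{x(t)},dY(t)\rangle-\frac12\int\|\nu_{x(t)}\|^2dt,\qquad \Lambda(x)=e^{\ell(x)}.$$

Let $D_k$ be the set of candidate vectors of length $k$, with volume $|D_k|=T^k/k!$, and define

$$B_k=|D_k|^{-1}\int_{D_k}\Lambda(x)\,d\mathbf t .$$

For a fixed $\alpha\ge0$, take the prior $\pi(k)\propto(k+1)^{-\alpha}$ on $\{0,\dots,\bar m\}$, and set

$$\Pi(k)\propto\pi(k)B_k,\qquad \hat m=\operatorname*{argmax}_k\Pi(k).$$

If $\mu_i=\nu_i$ for all $i$, ratios of the $B_k$ are exact Bayes factors and $\Pi$ is the posterior. We keep these names in general. The rule $\hat m$ does not use $a$.

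We use $\ell$ and $\Lambda$ on subintervals as well. The *overlap* $\Omega(x,x')$ is the length of time during which $x=x'$, and $\Omega_r$ is the overlap in the last $r$ units of time. Write $\zeta(x)=\int\langle\nu_{x(t)},dW(t)\rangle$. On an interval of length $r$, Assumption II gives

$$\big|\ell(x)-\zeta(x)-\Omega(x,X)+r/2\big|\le2\varepsilon r, \tag{2.1}$$

$$\mathrm E[\Lambda(x)\mid X]\le\exp\{\Omega(x,X)+\varepsilon r\}. \tag{2.2}$$

The *matched data* are obtained by replacing each $\mu_i$ by $\nu_i$, keeping $X$ and $W$. This changes every $\ell(x)$ by at most $\varepsilon r$. The profiles are *canonical* if $\mu_i=\nu_i$, $i\ge0$, is an infinite orthonormal sequence. In that case, given $X$, the processes $Y_i=\langle\nu_i,Y\rangle$ are independent Brownian motions with drifts $1\{X(t)=i\}$.

Finally, $\Psi=\Gamma'/\Gamma$, and $\mathrm{Gamma}(\theta)$ has shape $\theta$ and unit scale.

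## 3. Analysis of the Bayes Factors

### 3.1. The number of change-points

Let $G_j$, $j\in\mathbb Z$, be independent, with law $\mathrm{Gamma}(a)$ for $j\le0$ and $\mathrm{Gamma}(a+1)$ for $j\ge1$. Define a two-sided random walk by

$$S_0=0,\qquad S_j-S_{j-1}=\log(a/G_j).$$

The ratio of the two gamma densities at $g$ is $a/g$. Hence $S$ is the log likelihood ratio process for the location of the change in $(G_j)$, and it has negative drift in both directions.

Let $d_k$ be the total variation distance between samples of size $k$ from the two gamma laws. Their Hellinger affinity is $\rho(a)=\Gamma(a+\frac12)/\{a^{1/2}\Gamma(a)\}$. By Euler's product,

$$\rho(a)^{-2}=\prod_{i\ge0}\Big[1+\frac1{4(a+i)(a+i+1)}\Big]=\prod_{i\ge0}\Big[1-\frac1{4(a+i+\frac12)^2}\Big]^{-1},$$

and therefore

$$\frac1{8a+4}\le\log\frac1{\rho(a)}<\frac1{8a}. \tag{3.1}$$

**Theorem 1.** *Assume I and II. The following hold under $\mathrm P_m$.*

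*(i) The sequence $(\Pi(m+j))_{j\in\mathbb Z}$ converges in distribution in $\ell^1(\mathbb Z)$ to $(e^{S_j}/\sum_ie^{S_i})_{j\in\mathbb Z}$. In particular, the finite-dimensional distributions of $B_{m+j}/B_m$ converge to those of $e^{S_j}$, and $\hat m-m$ converges in distribution to $\operatorname{argmax}_jS_j$.*

*(ii) We have*

$$\mathrm P_m(\hat m=m)\to p(a)=\exp\Big\{-\sum_{k\ge1}\frac{1-d_k}{k}\Big\}. \tag{3.2}$$

*Moreover $1-\rho(a)\le p(a)\le e/a$, and for each integer $n\ge1$,*

$$\lim_{m\to\infty}\mathrm P_m(|\hat m-m|\ge n)\le2e^{-n/(8a+4)}. \tag{3.3}$$

Thus $p(a)\to1$ as $a\to0$, while $p(a)$ has exact order $1/a$ as $a\to\infty$.

*Proof of (ii) from (i).* By the Sparre Andersen–Spitzer formula (Feller (1971), Section XII.7),

$$\mathrm P(S_k\le0\text{ for all }k\ge1)=\exp\Big\{-\sum_{k\ge1}k^{-1}\mathrm P(S_k>0)\Big\},$$

and likewise on the left. The sum $\mathrm P(S_k>0)+\mathrm P(S_{-k}>0)$ is the total error of a likelihood ratio test, which equals $1-d_k$. This proves (3.2).

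The lower bound on $p(a)$ follows from $1-d_k\le\rho^k$. For the upper bound, keep only the terms $k\le a$ and use $d_k\le(1-\rho^{2k})^{1/2}\le(k/4a)^{1/2}$. Finally, $e^{S_k/2}$ and $e^{S_{-k}/2}$, $k\geq 0$, are supermartingales with mean $\rho^k$. The maximal inequality and (3.1) give (3.3). ∎

Part (i) comes from an exact identity on a half-line. We use the following form of the Burke property of O'Connell and Yor (2001); see Seppäläinen and Valkó (2010), Theorem 3.3 and equations (3.7)–(3.8).

**Burke property.** *Let $W_0,W_1,\dots$ be independent two-sided standard Brownian motions, let $\theta>0$, and put*

$$F_0(t)=e^{W_0(t)+\theta t},\qquad F_k(t)=\int_{-\infty}^tF_{k-1}(s)\,e^{W_k(t)-W_k(s)}\,ds. \tag{3.4}$$

*Then the ratios $F_{k-1}(0)/F_k(0)$, $k\ge1$, are independent $\mathrm{Gamma}(\theta)$ variables. For each $k$, the process $\log\{F_k(t)/F_k(0)\}$, $t\ge0$, is Brownian motion with drift $\theta$.*

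In the *half-line model*, canonical profiles are observed on $(-\infty,0]$. Under $\mathrm Q_k$ there are $k$ changes, and the gaps $\tau_2-\tau_1,\dots,\tau_k-\tau_{k-1},-\tau_k$ are independent exponential variables with rate $a$. Let $L_k=d\mathrm Q_k/d\mathrm Q_0$ be the likelihood ratio of the data.

**Proposition 1.** *Under $\mathrm Q_m$, the process $(L_{m+j}/L_m)_{j\ge-m}$ has exactly the law of $(e^{S_j})_{j\ge-m}$.*

*Proof.* The change-points have density $a^ke^{at_1}$ under $\mathrm Q_k$. With $t_{k+1}=0$ and $Y_0(0)=0$, Girsanov's formula gives

$$L_k=a^k\int_{t_1<\dots<t_k<0}\exp\Big\{at_1+Y_0(t_1)+\sum_{i=1}^k[Y_i(t_{i+1})-Y_i(t_i)]\Big\}d\mathbf t .$$

Under $\mathrm Q_0$, the process $Y_0$ has drift one and the others have drift zero. So $L_k=a^kF_k(0)$ with $\theta=a+1$. By the Burke property, $L_k=\prod_{i\le k}(a/G_i')$, where the $G'_i$ are independent $\mathrm{Gamma}(a+1)$ variables under $\mathrm Q_0$. Multiplying their joint density by $L_m$ changes the first $m$ shapes to $a$ and preserves independence. ∎

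For $k=1$ this is the inverse gamma stationary law of the Shiryaev–Roberts statistic (Pollak and Siegmund (1985)). Product laws with a jump in the parameter also arise as shock profiles in growth models (Balázs (2001)). To pass from Proposition 1 to Theorem 1(i), we must show that the posterior forgets both its initial condition and the global form of the prior. This is done in Section A.2.

### 3.2. The term of order $m$

**Theorem 2.** *Assume I and II. Under $\mathrm P_m$,*

$$\log B_m=\ell(X)-\log|D_m|+m\{1-\Psi(1+a)\}+o_p(m). \tag{3.5}$$

*If also $\mu_i=\nu_i$ for all $i$, the minimum mean squared error for the signal satisfies*

$$\frac1m\inf_{\hat\mu}\mathrm E_m\int_0^T\|\hat\mu(t)-\mu_{X(t)}\|^2dt\to2\{1-a\Psi'(1+a)\}. \tag{3.6}$$

In our units $\Delta_i^2\to2$ for the predicted profiles, and $\kappa_2=1-\Psi(1)+\log2$. So (3.5) says that one must subtract $m\{\Psi(1+a)-\Psi(1)\}$ from the right side of (1.2). The correction per change-point vanishes as $a\to0$, equals one at $a=1$, and grows like $\log a$.

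The proof uses a moment bound, established in Section A.1. Put

$$\varphi(\xi,z)=\tfrac12\xi(\xi-1)+z\{\xi\log z+\log\Gamma(z)-\log\Gamma(z+\xi)\}.$$

**Lemma 1.** *On an interval of length $r$, let $Z$ be the average of $\Lambda(x)$ over paths with a given initial level and $n\ge1$ uniformly distributed jumps. For $\xi>0$,*

$$\log\mathrm E_*Z^\xi\le r\varphi(\xi,n/r)+\xi(1+\tfrac12\log n)+\tfrac12|\xi(\xi-1)|\,\varepsilon r .$$

*Proof of Theorem 2.* We may use the matched data, whose density with respect to $\mathrm P_*$ is $B_m$. Note that $\varphi(1,z)=0$ and

$$\partial_\xi\varphi(1,z)=\tfrac12-z\{\Psi(1+z)-\log z\}.$$

Let $R=\log B_m-T\,\partial_\xi\varphi(1,m/T)$. Since $\mathrm E_mB_m^{\pm\eta}=\mathrm E_*B_m^{1\pm\eta}$, Lemma 1 gives $\mathrm E_me^{\pm\eta R}\le\exp\{C\eta^2T+o(T)\}$ for fixed $0<\eta<1/2$. By Jensen's inequality,

$$\eta\,\mathrm E_m|R|\le\log2+C\eta^2T+o(T).$$

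As $\eta$ is arbitrary, $\mathrm E_m|R|=o(m)$. Now (3.5) follows from $\ell(X)=T/2+o_p(m)$ and $\log|D_m|=m(1-\log a)+o(m)$.

Let $I(u)$ be the mutual information between $X$ and $Y$ when all profiles are multiplied by $u^{1/2}$, so that $I(1)=\mathrm E_m[\ell(X)-\log B_m]$. Rescaling time in the preceding calculation gives

$$I(u)/m\to\Psi(1+a/u)-\log(a/u).$$

The function $I$ is concave, and $2I'(1)$ is the minimum mean squared error (Guo, Shamai and Verdú (2005)). Derivatives of convergent concave functions converge wherever the limit is differentiable. This gives (3.6). ∎

## 4. Optimality and Unknown Carriers

We now allow random profiles with prior means $\nu_i$.

**III.** The coordinates $\mu_{ij}-\nu_{ij}$ are independent of one another and of $(\boldsymbol\tau,W)$. They have mean zero and absolute value at most $b$, where $b^2(N^{1/2}+\log m)\to0$. Also $\max_{i,k\le\bar m}|\langle\nu_i,\nu_k\rangle-1\{i=k\}|\to0$.

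Known profiles correspond to $b=0$. For an example with unknown carriers, suppose that sequence $j$ is shifted by $\delta$ in segment $i$ with known probability $f_{ij}$, independently over $i$ and $j$. Let the $f_{ij}$ be drawn independently from a fixed law with mean $\bar f$ and variance $v>0$. After subtracting the baseline $\delta\bar f$, we have $\nu_{ij}=\delta(f_{ij}-\bar f)$. In our unit of time $N\delta^2v=1$, and we can take $b=|\delta|$. By Hoeffding's inequality, III holds in probability when $N/\log m\to\infty$. In the original units, $a$ is the limit of $m/(TN\delta^2v)$.

A rule can always be correct at one value of $m$ by guessing it. We therefore average over neighboring values, keeping $T$ and the predictions fixed.

**Theorem 3.** *Assume I and III. Then the conclusions of Theorem 1 hold, and every sequence of estimators $\tilde m$ satisfies*

$$\limsup_{J\to\infty}\ \limsup_{m\to\infty}\ \frac1{2J+1}\sum_{|j|\le J}\mathrm P_{m+j}(\tilde m=m+j)\le p(a). \tag{4.1}$$

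*Equality holds for $\hat m$.*

*Proof.* Hoeffding's inequality gives $\max_{i,k}|\langle\nu_i,\mu_k-\nu_k\rangle|=O_p(b\sqrt{\log m})$. Thus II holds in probability, and Theorem 1 applies conditionally on the profiles. This also gives equality for $\hat m$.

For the upper bound, suppose first that $b=0$. The average in (4.1) is maximized by choosing the largest $B_k$ with $|k-m|\le J$. Under $\mathrm P_{m+j}$, Theorem 1(i) shows that the success probability of this rule tends to

$$\mathrm P\{S_i<0\text{ for all }i\ne0\text{ with }|i+j|\le J\}.$$

This tends to $p(a)$ as $J-|j|\to\infty$, which proves (4.1).

In general, choose $n\to\infty$ with $n/m\to0$ and $nNb^4\to0$, and reveal $\sigma=\tau_{m-n}$ to the statistician. Under $\mathrm P_{m+j}$, the variable $1-\sigma/T$ is $\mathrm{Beta}(n+j+1,m-n)$. The density ratio for successive $j$ is this variable divided by its mean, which tends to one. Hence these laws merge in total variation for $|j|\le J$, and $n/(T-\sigma)\to a$ in probability.

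Given $\sigma$, the data before $\sigma$ have a law free of $j$ and are independent of the later data. The later data follow our model with $n+j$ change-points. Condition on their segment lengths $r_i$, and compare their law with the law for $\mu=\nu$. If $z_i,z_i'$ are independent copies of $\mu_i-\nu_i$, the likelihood ratio has second moment

$$\prod_i\mathrm E\exp\{r_i\langle z_i,z_i'\rangle\}\le\exp\Big\{\tfrac12Nb^4\sum_ir_i^2\Big\}=1+o_p(1), \tag{4.2}$$

by Hoeffding's lemma and $\sum r_i^2=O_p(n)$. The two laws therefore merge in total variation. The case $b=0$, applied on $[\sigma,T]$, completes the proof. ∎

**Remarks.** (i) Applying (4.1) to $\hat m-j$ shows that every atom of $\operatorname{argmax}S$ has mass at most $e/a$. Together with (3.3), this shows that the limiting error has exact order $a$ when $a$ is large.

(ii) Suppose all carrier probabilities are equal, so that $\nu_i=0$, while $N\to\infty$ and $N\delta^2T/m$ stays bounded. Then (4.2) shows that the data after $\sigma$ are asymptotically pure noise, and the left side of (4.1) is zero.

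## 5. Analysis of Penalized Likelihood

Let $\hat\ell_k$ be the supremum of $\ell$ over $D_k$. It is attained if empty segments are allowed, and it is nondecreasing in $k$. Consider rules that maximize $\hat\ell_k-\mathrm{pen}(k)$ for a concave function $\mathrm{pen}$. They include AIC, Schwarz's criterion and the penalty of Lebarbier (2005). They also include

$$\mathrm{pen}(k)=\log|D_k|+k(\kappa_1-\kappa_2+\log2),\qquad\kappa_1=3/2,$$

which is the part of the Zhang–Siegmund penalty that concerns the change-point locations when $\Delta_i^2=2$.

A concave penalty lies below each of its supporting lines. Any selected value $k^*$ therefore satisfies, for some slope $s$,

$$\hat\ell_k-\hat\ell_{k^*}\le s(k-k^*),\qquad0\le k\le\bar m. \tag{5.1}$$

Let $\mathcal K$ be the set of all $k^*$ with this property; compare Lavielle (2005). It contains the result of every concave penalty, including penalties that depend on the data or on the true $m$.

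**Theorem 4.** *For each $a$, take a sequence of models satisfying I and II. For every $\gamma<3/2$,*

$$\lim_{a\to\infty}\ \limsup_{m\to\infty}\ \mathrm P_m\Big\{\min_{k\in\mathcal K}|k-m|\le a^\gamma\Big\}=0 .$$

By (3.3), in the same limit $\hat m$ lies within $a^\gamma$ of $m$ with probability tending to one, for every $\gamma>1$.

The idea of the proof is that no estimated path can overlap the truth for long. Consequently $\hat\ell_k$ behaves over a wide range as it does for pure noise, and it is then too rough to have a supporting line near a prescribed point. The first assertion is the following lemma, proved in Section A.3.

**Lemma 2.** *Assume I and II with $\mu_i=\nu_i$. For each $\eta>0$ there is a constant $C_\eta$ such that, for $a\ge1$ and $0<u\le a$,*

$$\limsup_{m\to\infty}\ \sup\ \mathrm P_m\{\hat x=X(t)\}\le C_\eta\,a^\eta(au)^{-1/2}.$$

*The supremum is over $u\le t\le T-u$ and all estimators $\hat x$, which may depend on $m$.*

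We also need some published facts about noise. Let $g_k$ be the maximum of $\zeta$ over paths with $k$ jumps on $[0,1]$, for canonical profiles.

- The variable $g_k$ is distributed as the largest eigenvalue of a $(k+1)\times(k+1)$ matrix from the Gaussian unitary ensemble, so $\mathrm Eg_k\sim2k^{1/2}$ (Baryshnikov (2001); Gravner, Tracy and Widom (2001)).

- In distribution, uniformly on compact sets,
$$n^{1/6}\big\{g_{\lfloor n+2yn^{2/3}\rfloor}-2n^{1/2}-2yn^{1/6}\big\}\to\mathcal A(y), \tag{5.2}$$
where $\mathcal A(y)+y^2$ is the continuous, stationary Airy process. This is Theorem 1.5 of Dauvergne, Ortmann and Virág (2022), evaluated at $(0,0;-y,1+2yn^{-1/3})$.

- On each compact interval, the increments of $\mathcal A$ have a law absolutely continuous with respect to that of Brownian motion with variance two (Corwin and Hammond (2014), Proposition 4.1).

*Proof of Theorem 4.* Choose $\lambda\in(2,9/4)$ with $2\lambda/3>\gamma$, and put

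$$n=\lfloor a^\lambda\rfloor,\qquad L=n/a,\qquad f=n^{1/3}a^{-1/2}.$$

Choose $\eta>0$ so small that $\theta_a=a^{\eta-3/2}n^{2/3}\to0$. Write $o^*(1)$ for terms that tend to zero in probability as $m\to\infty$ and then $a\to\infty$. Let $\mathcal N=\{k:|k-m|\le a^\gamma\}$, and suppose that (5.1) holds for some $k^*\in\mathcal N$.

*Step 1: the slope.* By II, the variances of the differences $\zeta(x)-\zeta(x')$ are within a factor $1\pm2\varepsilon$ of their canonical values. The Sudakov–Fernique inequality and Gaussian concentration then give $\max_{D_k}\zeta=2Tz^{1/2}+o_p(T)$ when $k/T\to z>0$. By (2.1),

$$\hat\ell_k+T/2\ge2Tz^{1/2}-o_p(T).$$

Let $\hat x$ maximize the matched likelihood with $\max\mathcal N$ change-points, and put $\omega=\Omega(\hat x,X)/T$. By monotonicity of $\hat\ell_k$ and (2.1),

$$\hat\ell_{k^*}+T/2\le T\{2a^{1/2}+\omega+o_p(1)\}.$$

Lemma 2 with $u=a$ gives $\limsup_m\mathrm E\omega\le C_\eta\theta_aa^{1/2}n^{-2/3}$. Apply (5.1) at $k=\lfloor(1\pm n^{-1/3})m\rfloor$, using $2(\sqrt{1+h}-1)\ge h-h^2$. We obtain

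$$|sa^{1/2}-1|\le n^{-1/3}+\omega n^{1/3}a^{-1/2}+o_p(1)=n^{-1/3}\{1+o^*(1)\}. \tag{5.3}$$

*Step 2: removing the past.* For $l\le k$, let $V(l,k)$ be the maximum of $\ell+L/2$ over nondecreasing step functions on $[T-L,T]$ with values in $\{l,\dots,k\}$. Then $\hat\ell_k=\max_{l\le k}\{H(l)+V(l,k)\}$, where $H$ depends on the earlier data. Let $l^*$ attain this maximum for $k^*$. By (5.1),

$$V(l^*,k)-V(l^*,k^*)\le s(k-k^*),\qquad k\ge l^*.$$

Replacing two step functions by their pointwise minimum and maximum preserves the sum of their log likelihoods. This gives the standard crossing inequality

$$V(l_1,k_1)+V(l_2,k_2)\ge V(l_1,k_2)+V(l_2,k_1),\qquad l_1\le l_2\le k_1\le k_2 .$$

Fix $K>0$ and take the nonrandom level $l=m-n-\lfloor2Kn^{2/3}\rfloor$. For large $a$ we have $l+n\le k^*$. The last two displays imply that

$$V(l,k)-V(l,k^*)\le s(k-k^*) \tag{5.4}$$

holds at $k=l+n$ if $l^*\le l$, and for all $k\ge k^*$ if $l^*\ge l$.

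*Step 3: removing the signal.* Write $k=l+n+2yn^{2/3}$, and let $y^*$ correspond to $k^*$. Since $a^\gamma=o(n^{2/3})$, the values of $y$ corresponding to $\mathcal N$ tend uniformly to $K$. Define

$$\hat A(y)=f^{-1}\{V(l,k)-(k-l+n)a^{-1/2}\},$$

and define $A(y)$ in the same way with $\zeta$ in place of $\ell+L/2$. By II, Brownian scaling and (5.2), $A$ converges to $\mathcal A$ as $m\to\infty$ and then $a\to\infty$. By (2.1), $\hat A\ge A-o^*(1)$ uniformly.

For a reverse bound, let $\hat x$ attain $\max_{\mathcal N}\hat A$ computed from the matched data. Integrating Lemma 2 over $t\in[T-L,T]$, with $u=\min(a,T-t)$, gives

$$\limsup_m\mathrm E\,\Omega_L(\hat x,X)\le C_\eta a^\eta(2+n/a^2)=O(\theta_af).$$

Hence $\hat A(y^*)\le\max_{\mathcal N}A+o^*(1)$, again by (2.1). With (5.3), inequality (5.4) now implies that, apart from an event of vanishing probability,

$$A(y)\le\max_{\mathcal N}A+4|y-y^*|+o^*(1),$$

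either at $y=0$ or at all grid points $y\ge y^*$. The upper limit in the theorem is thus at most

$$\mathrm P\{\mathcal A(0)-\mathcal A(K)\le4K\}+\mathrm P\{\mathcal A(y)-\mathcal A(K)\le4(y-K)\text{ for all }y\in[K,K+1]\}.$$

The second probability is zero by absolute continuity with respect to Brownian motion. The first tends to zero as $K\to\infty$, because $\mathcal A(0)-\mathcal A(K)=K^2+O_p(1)$. ∎

## 6. Discussion

An information criterion replaces an integral by a maximum and corrects for the difference with a penalty. When change-points are far apart, this can be done one change-point at a time. In the crowded model studied here, the integral remains tractable and gives the best possible selection rule. The maximum mainly follows the noise, and no concave correction brings its error down to the optimal order. Since the $B_k$ obey a linear recursion like (3.4), they can be computed directly.

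The results have definite limits. The exact laws use the known order and near orthogonality of the predictions, as well as uniformly distributed change-points. They do not cover a single sequence with unknown means. Theorem 4 concerns concave penalties in $k$, and we do not claim that its exponent is sharp. The analogy with the slow bond problem (Sarkar, Sly and Zhang (2024)) suggests that the error of penalized likelihood may exceed every power of $a$, but we have not proved this.

## Appendix

### A.1. Proof of Lemma 1

The use of the Burke property to bound moments follows Georgiou and Seppäläinen (2013) and Janjigian (2015). First take canonical profiles, and write $Z=n!\,r^{-n}e^{-r/2}Z'$, where

$$Z'=\int_{0<t_1<\dots<t_n<r}e^{\zeta(x)}\,d\mathbf t .$$

Restricting the integrals in (3.4) to positive times gives $F_n(r)\ge Z'$. Since $F_0(0)=1$,

$$\frac{F_n(r)}{F_n(0)}\ge Z'\prod_{k=1}^n\frac{F_{k-1}(0)}{F_k(0)}.$$

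The product depends only on increments before time zero, so it is independent of $Z'$. Taking moments and using the Burke property,

$$\exp\{\xi\theta r+\xi^2r/2\}\ge\mathrm E_*(Z')^\xi\,\{\Gamma(\theta+\xi)/\Gamma(\theta)\}^n .$$

Put $\theta=n/r$ and use $n!\le en^{1/2}(n/e)^n$. This proves the lemma when $\varepsilon=0$.

In general we interpolate, as in Kahane (1985). Let $\zeta^\circ$ be an independent canonical field and put $\zeta_u=u^{1/2}\zeta+(1-u)^{1/2}\zeta^\circ$. Let $Z_u$ be the path average of $\exp\{\zeta_u-\frac12\operatorname{Var}\zeta_u\}$. The covariances of $\zeta$ and $\zeta^\circ$ differ by at most $\varepsilon r$, so Gaussian integration by parts gives

$$\Big|\frac d{du}\mathrm EZ_u^\xi\Big|\le\tfrac12|\xi(\xi-1)|\,\varepsilon r\,\mathrm EZ_u^\xi .$$

Integration over $0\le u\le1$ completes the proof. ∎

### A.2. Proof of Theorem 1(i)

Extend $\Pi$ to paths by giving a path with $k$ jumps the weight $\pi(k)|D_k|^{-1}\Lambda(x)\,d\mathbf t$. The likelihood is multiplicative over time, and the other factor depends only on the final level. So $\Pi$ is the law of a Markov jump process.

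Given $X$ and $Y$, let $X^r$ be a draw from $\Pi$ conditioned on $x(T-r)=X(T-r)$, viewed on $[T-r,T]$. Distinct draws are conditionally independent, and $X^T$ is a draw from $\Pi$ itself. Let $q_m^r\in\ell^1(\mathbb Z)$ be the conditional law of $X^r(T)-X(T)$. We must find the limit of $q_m^T$.

In the *Poisson model*, the profiles are canonical, $X$ is a Poisson process with rate $a$ started from a known level, and the prior is the law of $X$. We write $\mathrm P^\circ$ and $q^r$ for this model. The law of $q^r$ does not depend on the length of the observation interval, provided that it is at least $r$.

**Step 1: local limits.** Take an interval of fixed length $r$, and count levels from the true level at its left end. The true path converges in total variation to a Poisson process with rate $a$. By II and continuity of the Cholesky factorization, the increments of each $\langle\nu_i,Y\rangle$ can be coupled to converge uniformly to their canonical counterparts. Thus $\Lambda(x)$ converges uniformly over paths with a bounded number of jumps.

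Now let the interval be $[T-r,T]$. Given $x(T-r)=j$, the prior places $n$ further jumps uniformly, where $n$ has probabilities

$$w_j(n)\propto\pi(j+n)\,\frac{(j+n)!}{n!}\Big(\frac rT\Big)^n .$$

For bounded $m-j$, the ratio $w_j(n+1)/w_j(n)$ tends to $ar/(n+1)$ and is at most $(r/T)\{1+m/(n+1)\}$. So $w_j$ converges in total variation to the Poisson law with mean $ar$. By (2.2), sets of small prior mass have small expected unnormalized posterior mass. Hence, under the coupling, the conditional posterior converges in total variation, in probability, to that of the Poisson model. In particular, for fixed $K\le r$,

$$q_m^K\Rightarrow q^K,\qquad \mathrm P_m\{\Omega_K(X^r,X^K)=0\}\to\mathrm P^\circ\{\Omega_K(X^r,X^K)=0\}. \tag{A.1}$$

**Step 2: a posterior draw meets the truth.**

**Lemma 3.** *There are constants $c,C>0$ such that, for all large $m$, all $0<R\le r\le T$ and all $h\ge0$,*

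$$\mathrm P_m\{\Omega_R(X^r,X)\le h\}\le Ce^{h-cR}.$$

*The same bound holds under $\mathrm P^\circ$.*

*Proof.* First let $R=r$. Put $j=X(T-r)$, $n=m-j$ and $M=4a+1$. Chernoff's inequality gives $\mathrm P_m(n>Mr)\le e^{-r}$, so we condition on a value $n\le Mr$.

The posterior probability of $\{\Omega_r(x,X)\le h\}$ is at most $\min\{1,U/(w_j(n)Z)\}$. Here $U$ is the integral of $\Lambda$ over that set under the conditional prior, and $Z$ is as in Lemma 1. By (2.2), $\mathrm EU\le e^{h+\varepsilon r}$. The matched data on the interval have density $Z$ with respect to noise, so

$$\mathrm EZ^{-1/2}\le e^{\varepsilon r/2}\,\mathrm E_*Z^{1/2}.$$

The function $\varphi(\frac12,z)=-\frac18+z\log\{1/\rho(z)\}$ is continuous, is negative by (3.1), and tends to $-1/8$ as $z\to0$. It is therefore at most $-c_0$ on $(0,M]$, for some $c_0>0$. Lemma 1 gives

$$\mathrm E_*Z^{1/2}\le C(1+r)^{1/4}e^{(\varepsilon/8-c_0)r},$$

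and a direct calculation gives the same bound for $n=0$. Using $\min(1,y)\le y^{1/3}$ and Hölder's inequality, the conditional probability is, for large $m$, at most

$$w_j(n)^{-1/3}(\mathrm EU)^{1/3}(\mathrm EZ^{-1/2})^{2/3}\le Cw_j(n)^{-1/3}e^{h-c_0r/2}. \tag{A.2}$$

To average over $n$, use Bayes' formula in the form

$$\frac{\mathrm P_m\{X(T-r)=j\}}{w_j(m-j)}=\sum_{k\ge j}\frac{\pi(k)}{\pi(m)}\,\mathrm P_k\{X(T-r)=j\}. \tag{A.3}$$

The binomial probabilities on the right sum to at most $T/(T-r)$. If $r\le T/2$ and $Mr\le m/2$, then $j\ge m/2$ and (A.3) is at most $2^{\alpha+1}$. Otherwise $m\le Cr$, and (A.3) is at most $1/\pi(m)$, which by I is bounded by a polynomial in $r$.

There are at most $Mr+1$ values of $n$. Hence $\mathrm E[w_j(n)^{-1};\,n\le Mr]$ is bounded by a polynomial in $r$, and (A.2) proves the case $R=r$. In the Poisson model the argument is the same, with the ratio in (A.3) equal to one.

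For $R<r$, abbreviate $\Omega_u=\Omega_u(X^r,X)$. This grows in $u$ at unit rate exactly when the two paths agree, so

$$1\{\Omega_R\le h\}\le1\{\Omega_r\le h+1\}+\int_R^r1\{X^r(T-u)=X(T-u),\ \Omega_u\le h+1\}\,du .$$

By the Markov property, the integrand has expectation at most $\mathrm P\{\Omega_u(X^u,X)\le h+1\}$. Integrating the bound already proved gives the result. ∎

**Step 3: two posterior draws meet each other.** Consider the Poisson model on an interval of length $r\ge K$. Given $Y$ and the true path up to time $T-K$, the continuations $X$ and $X^K$ have the same law, and both are independent of $X^r$. Lemma 3 therefore gives

$$\mathrm P^\circ\{\Omega_K(X^r,X^K)=0\}=\mathrm P^\circ\{\Omega_K(X^r,X)=0\}\le Ce^{-cK}. \tag{A.4}$$

Return to $\mathrm P_m$ and put $R=K+2K/c$. If $\Omega_R(X^T,X)>K+1$, then $X^T$ and $X$ agree for at least one unit of time in $[T-R,T-K]$. By the Markov property,

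$$\mathrm P_m\{\Omega_K(X^T,X^K)=0\}\le\mathrm P_m\{\Omega_R(X^T,X)\le K+1\}+\int_K^R\mathrm P_m\{\Omega_K(X^r,X^K)=0\}\,dr .$$

By Lemma 3, (A.1) and (A.4), the upper limit of the right side is at most $C(e^{-K}+Re^{-cK})$. The two draws have the same transition law on $[T-K,T]$, so they can be coupled to stay together once they meet. Consequently

$$\lim_{K\to\infty}\ \limsup_{m\to\infty}\ \mathrm E_m\|q_m^T-q_m^K\|_1=0. \tag{A.5}$$

**Step 4: identification of the limit.** By (A.1) and (A.5), it remains to prove that

$$q^K\Rightarrow\Big(e^{S_j}\Big/\sum_ie^{S_i}\Big)_{j\in\mathbb Z}\qquad\text{as }K\to\infty\text{ through the integers}. \tag{A.6}$$

Use the half-line model under $\mathrm Q_m$ with $m=K^2$, and give all $k\ge0$ equal prior weight. By Proposition 1 the posterior is proper, and the posterior law of $k-m$ converges in distribution to the right side of (A.6). Let $X'$ be a posterior draw, with $k'$ jumps and first jump $t_1'$. We set the first jump time to zero for the path with no jumps.

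The event $E_K=\{-m^2\le\tau_1<-K\}$ has probability tending to one. The true path on $[-K,0]$, with levels counted from $X(-K)$, is within $o(1)$ of a Poisson process in total variation. On $E_K$, the half-line posterior conditioned on $x(-K)=X(-K)$ is exactly the Poisson posterior, because the factor $e^{at_1}$ is then fixed by the past. Let $X^K$ be a draw from it. By the coupling in Step 3, it suffices to show that

$$\mathrm Q_m\{\Omega_K(X',X^K)=0,\ E_K\}\to0. \tag{A.7}$$

We first show that $t_1'-\tau_1$ is tight. Let $\hat\sigma$ maximize $Y_0(t)-t/2$ over $t\le0$. For every $k\ge1$,

$$\mathrm Q_k(|\hat\sigma-\tau_1|>y)\le\beta(y):=\mathrm P\Big\{\sup_{|u|>y}\big(W_0(u)-|u|/2\big)\ge0\Big\},$$

and $\beta(y)\to0$ as $y\to\infty$. Since $L_mL_k/\sum_iL_i\le L_k$, we also have

$$\mathrm Q_m(k'=k,\ |\hat\sigma-t_1'|>y)\le\mathrm Q_k(|\hat\sigma-\tau_1|>y)\le\beta(y).$$

As $k'-m$ is tight, summing over $k$ in a fixed neighborhood of $m$ proves the claim.

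Now fix $y>0$, and let $r$ satisfy $y\le\tau_1+r\le y+1$. Let $X^r$ be a draw from the Poisson posterior started at level zero at time $-r$. On paths with $t_1>-r$, the half-line prior weight $a^ke^{at_1}$ is $e^{a(t_1+r)}$ times the Poisson weight $a^ke^{-ar}$. This factor is at least one, and it is at most $e^{a(2y+1)}$ when $|t_1-\tau_1|\le y$. Therefore the conditional law of $X'$, restricted to $|t_1'-\tau_1|\le y$, is at most $e^{a(2y+1)}$ times that of $X^r$.

In the same way, for fixed $r$, the law of the true path on $[-r,0]$, restricted to $y\le\tau_1+r\le y+1$, is at most $e^{a(y+1)}$ times the Poisson law. The admissible values of $r$ form an interval of length one, which on $E_K$ lies in $[K,m^2+y+1]$. Integrating over $r$ gives

$$\mathrm Q_m\{\Omega_K(X',X^K)=0,\ |t_1'-\tau_1|\le y,\ E_K\}\le e^{a(3y+2)}\int_K^{m^2+y+1}\mathrm P^\circ\{\Omega_K(X^r,X^K)=0\}\,dr .$$

By (A.4), the right side is $O(K^4e^{-cK})$. Letting $K\to\infty$ and then $y\to\infty$ proves (A.7), and hence the convergence in $\ell^1$.

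The statements about $B_{m+j}/B_m$ and $\hat m$ follow by continuous mapping, since $\pi(m+j)/\pi(m)\to1$ and $S$ has a unique maximum almost surely. ∎

### A.3. Proof of Lemma 2

Put $\sigma=(au)^{1/2}\le a$. We may assume $\sigma\ge1$. Reveal $X(t-u)$ and $X(t+u)$. Data outside $[t-u,t+u]$ are then irrelevant, and the best success probability is the expected maximum of the posterior of $X(t)$. By the first paragraph of Step 1 in Section A.2, it converges uniformly in $t$ to its value in the Poisson model.

In that model, count levels from $X(t-u)$. The joint density of $X(t)=j$, $X(t+u)=k$ and the data, with respect to noise, is $U_jU'_{jk}$. Here $U_j$ is the integral of $\Lambda$ over Poisson paths on $[t-u,t]$ that end at level $j$, and $U'_{jk}$ is the corresponding integral from $j$ to $k$ on $[t,t+u]$. Under $\mathrm P_*$ the two factors are independent, and $U'_{jk}$ has the law of $U_{k-j}$. The best success probability is

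$$\sum_k\mathrm E_*\max_jU_jU'_{jk}. \tag{A.8}$$

We claim that, for each integer $p\ge2$,

$$\mathrm E_*U_j^p\le C_p\,\sigma^{-p}, \tag{A.9}$$

uniformly in $j$, $a$ and $u\le a$. Let $x_1,\dots,x_p$ be independent Poisson paths on $[0,u]$. Then

$$\mathrm E_*U_j^p=\mathrm E\Big[\exp\Big\{\sum_{i<i'}\Omega(x_i,x_{i'})\Big\};\ x_1(u)=\dots=x_p(u)=j\Big].$$

Split each overlap at $u/2$ and apply the Cauchy–Schwarz inequality. The two resulting factors are equal by time reversal. A Poisson law with mean $z$ has no atom larger than $z^{-1/2}$, so conditioning at $u/2$ and applying Hölder's inequality gives

$$\mathrm E_*U_j^p\le(\sigma^2/2)^{-p/2}\,\mathrm E\exp\{\kappa\,\Omega(x_1,x_2)\},\qquad\kappa=p(p-1).$$

From any pair of starting levels, the expectation of $\kappa\Omega(x_1,x_2)$ over a time $a/(16\kappa^2)$ is at most

$$\kappa\int_0^{a/(16\kappa^2)}(as)^{-1/2}\,ds=\frac12 .$$

By the Markov property, its $i$th moment is at most $i!\,2^{-i}$, so its exponential moment is at most two (Khas'minskii's lemma). At most $16\kappa^2$ such intervals cover $[0,u]$. This proves (A.9).

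Finally, fix $\eta'>0$. By Markov's inequality with a sufficiently high moment, both $X(t)$ and $X(t+u)$ lie within $\sigma a^{\eta'}$ of their means, except with probability at most $C/a\le C/\sigma$. This leaves at most $C\sigma a^{\eta'}$ values of each of $j$ and $k$. Bound the maximum over these $j$ by the $\ell^p$ norm and use (A.9). Then (A.8) is at most

$$\frac C\sigma+C(\sigma a^{\eta'})^{1+1/p}\,\sigma^{-2}\le\frac{C}{\sigma}\,a^{\eta'+(1+\eta')/p}.$$

Taking $\eta'$ small and $p$ large proves the lemma. ∎
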